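\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\Id}{\mathtt{I}}
\newcommand{\spn}[1]{\mathrm{span}(#1)}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}
\title{Exact Recovery by Low-Rank Representation: A Short Primal Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work we revisit the central guarantee for Low-Rank Representation (LRR): when low-rank data is mixed with a limited fraction of outliers, every minimizer of the LRR program reveals the row space of the authentic samples and the positions of the outliers. The known proof solves an auxiliary oracle problem and certifies its solution by a dual matrix built from an operator series. We give a one-page proof that uses no duality. From an arbitrary minimizer we write down one explicit competitor, and comparing the two objective values forces exact recovery. The argument yields the theorem under its original hypotheses and with its original choice of parameter, and it tolerates more outliers. It also applies unchanged to an arbitrary dictionary, so it covers the noiseless guarantee for Outlier Pursuit as well.
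\end{abstract}

\section{Introduction}
Data in vision and signal processing often lies near a union of low-dimensional subspaces, and a basic task is to sort the samples by subspace. If the samples are the columns of a matrix and the subspaces are independent, the projection onto the row space of that matrix has no entries linking different subspaces \cite{ck}. This makes the row space a natural target for clustering. A few foreign columns, however, change the row space, which leads to the following problem.
\begin{problem}[Recovery with Outliers]\label{pb:rough}
Some columns of a matrix are authentic samples of small total rank, and the rest are outliers. Find the outliers and the row space of the authentic part.
\end{problem}

Liu, Lin, Yan, Sun, Yu and Ma \cite{lrr} approach this problem by \emph{low-rank representation} (LRR). For a data matrix $X$, a dictionary $A$ and a parameter $\lambda>0$, LRR is the convex program
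\begin{equation}\label{eq:lrr}
\min_{Z,E}\ \norm{Z}_*+\lambda\norm{E}_{2,1},\quad\textrm{s.t.}\quad X=AZ+E.
\end{equation}
Their paper contains two exactness results. One is a closed form for the minimizer when there is no error term \cite[Theorems 4.1 and 5.1]{lrr}. The other says that \eqref{eq:lrr} with $A=X$ solves Problem \ref{pb:rough} exactly \cite[Theorem 5.2]{lrr}. We regard the latter as the main theorem, since it is the deeper result and carries the claim of robust recovery. Its precise hypotheses, constants and proof are in the companion paper of Liu, Xu and Yan \cite{lxy}, and we prove it in that quantitative form. The contributions of this work are as follows:
\begin{itemize}
\item We prove the main theorem by a single comparison of objective values. The only tools are the SVD and elementary norm inequalities. The first lemma of the proof also gives the closed form at once.
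\item We obtain an explicit interval of successful values of $\lambda$, and a larger admissible fraction of outliers than in \cite{lxy}.
\item We allow any dictionary that spans the authentic samples. An analysis for general dictionaries is listed as future work in both \cite{lrr} and \cite{lxy}.
\end{itemize}

\section{Related Work}
The relevant literature falls into three groups: certificate proofs, closed-form solutions, and the sources of our tools.

Certificate proofs for column outliers go back to Xu, Caramanis and Sanghavi \cite{xcs}, who treat $A=\Id$ under the name Outlier Pursuit. Since the minimizer is not known in advance, they introduce an oracle problem in which the desired conclusions are imposed as constraints. The work closest to ours, \cite{lxy}, carries this method over to $A=X$. It derives sufficient dual conditions at the oracle solution, constructs a certificate containing a Neumann series of projection operators, verifies two identities and two strict norm bounds, and shows that the conclusion passes to every other minimizer. (A journal treatment appeared in \cite{det}; our comparisons refer to the arXiv version of \cite{lxy}.) We know of no simpler earlier proof. Ours has none of these steps.

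The closed-form solution has been rederived several times. Wei and Lin \cite{wl} treat $A=X$, and Yu and Schuurmans \cite{ys} extend optimality to all unitarily invariant norms. Our derivation is the classical projection argument for the pseudoinverse \cite{penrose}, applied to the nuclear norm. We include it for completeness and claim no novelty for it.

Among our tools, the most important idea is due to McCoy and Tropp \cite[Theorem 3.2]{mt}. They show by subgradients that, for $A=\Id$, every minimizer has leverage scores at most $\lambda^2$. Lemma \ref{lem:lev} is their bound with a dictionary. We prove it from the factorization bound for the nuclear norm, for which see \cite{rfp}. Lemma \ref{lem:pinch} is the standard pinching inequality, which is used in \cite{lrr} for block-diagonality and in \cite{rxh} for null space conditions. Direct comparisons of objective values have also been used for other convex subspace estimators \cite{zl,reaper}. What we add is the competitor \eqref{eq:comp}, together with the observation that the leverage bound controls its cost.

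\section{Preliminaries and Problem Statement}
\subsection{Main Notations}
We write $\norm{M}$, $\norm{M}_F$ and $\norm{M}_*$ for the spectral, Frobenius and nuclear norms, and $\norm{M}_{2,1}$ for the sum of the Euclidean norms of the columns. The column space of $M$ is $\spn{M}$, and $N\in\spn{M}$ means that it contains each column of $N$. The pseudoinverse is $M^\dag$, the identity is $\Id$, and $e_j$ is the $j$-th standard basis vector. All projections are orthogonal. We freely use $\norm{M}_F\leq\norm{M}_*$, $\norm{BM}_*\leq\norm{B}\norm{M}_*$, and
\begin{equation}\label{eq:rankone}
\norm{BC}_*\leq\sum_i\norm{Be_i}_2\norm{C^Te_i}_2\leq\tfrac12\left(\norm{B}_F^2+\norm{C}_F^2\right).
\end{equation}
The first inequality in \eqref{eq:rankone} is the triangle inequality for the sum of rank-one matrices $BC=\sum_i(Be_i)(e_i^TC)$.

\subsection{Problem Statement}\label{sec:model}
We use the outlier model of \cite{lrr,lxy}, in which Problem \ref{pb:rough} takes the following form.
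\begin{problem}[Recovery with Outliers]\label{pb:precise}
Let $X=X_0+E_0\in\mathbb{R}^{d\times n}$, where $X_0$ has rank $r_0\geq1$ and skinny SVD $U_0\Sigma_0V_0^T$. Let $\mathcal{I}_0$ index the nonzero columns of $E_0$, and suppose that the columns of $X_0$ indexed by $\mathcal{I}_0$ are zero. From $X$, determine $V_0V_0^T$ and $\mathcal{I}_0$.
\end{problem}

Let $s=|\mathcal{I}_0|=\gamma n$ be the number of outliers, and put
\[
P=V_0V_0^T,\qquad \Pi=\sum_{j\in\mathcal{I}_0}e_je_j^T,\qquad Q=\Id-P-\Pi.
\]
Since $X_0\Pi=0$, these are projections onto three mutually orthogonal subspaces, and
\[
XP=X_0,\qquad X\Pi=E_0.
\]
Let $\nu=\max_j\norm{Pe_j}_2$. As in \cite{xcs,lxy}, $X_0$ is \emph{incoherent with parameter $\mu$} if
\begin{equation}\label{eq:mu}
\nu^2\leq\frac{\mu r_0}{(1-\gamma)n}.
\end{equation}

\section{Matrix Recovery with a General Dictionary}
This section states the results for an arbitrary dictionary, and Section \ref{sec:self} specializes them to $A=X$. All proofs are in the Appendix.

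\subsection{The Program without an Error Term}
\begin{theorem}[{\cite[Theorem 4.1]{lrr}}]\label{thm:closed}
If $X\in\spn{A}$, then $A^\dag X$ is the only minimizer of $\norm{Z}_*$ subject to $X=AZ$.
\end{theorem}

\subsection{The Program with Outliers}
In the model of Problem \ref{pb:precise}, let $A$ be any dictionary with $X_0\in\spn{A}$. Theorem \ref{thm:closed} identifies the ideal representation of the authentic samples as
\[
Z_0=A^\dag X_0.
\]
Let $R$ be the projection onto $\spn{Z_0}$, and let $\beta>0$ satisfy
\begin{equation}\label{eq:beta}
\norm{RA^\dag}\leq\frac{1}{\beta\norm{A}}.
\end{equation}
Because $Z_0\in\spn{A^T}$, we have $RA^\dag A=R\neq0$. In particular, $\beta\leq1$.

\begin{theorem}\label{thm:general}
Suppose that
\begin{equation}\label{eq:range}
\lambda\norm{A}>\frac{3\nu}{2\beta}\qquad\textrm{and}\qquad s\lambda^2\norm{A}^2\leq\frac15.
\end{equation}
Then every minimizer $(Z,E)$ of \eqref{eq:lrr} has $\spn{Z}=\spn{Z_0}$. Moreover, $Ee_j\neq0$ if and only if $Xe_j\notin\spn{X_0}$.
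\end{theorem}

The idea of the proof is to repair the minimizer. We replace the authentic columns of $Z$ by their ideal values and project the outlier columns onto the correct space, which gives $Z_0+RZ\Pi$. The repair removes all the error on the authentic samples, and it saves the nuclear norm of the block $(\Id-R)ZQ$. Under \eqref{eq:range}, its cost is at most a fixed fraction, less than one, of these two savings. At a minimizer, therefore, there was nothing to save.

\section{Row Space Recovery by LRR}\label{sec:self}
\subsection{Clean Data}
When $A=X=X_0$, Theorem \ref{thm:closed} gives the unique minimizer $X_0^\dag X_0=V_0V_0^T$. This is \cite[Theorem 5.1]{lrr}.

\subsection{Data with Outliers}
Let $U_X\Sigma_XV_X^T$ be the skinny SVD of $X$. Besides incoherence, the hypotheses of \cite{lxy} are
\begin{equation}\label{eq:hyp}
V_0\in\spn{X^T}\qquad\textrm{and}\qquad\norm{\Sigma_X^{-1}V_X^TV_0}\leq\frac{1}{\beta\norm{X}}.
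\end{equation}
The first one holds whenever $\spn{X_0}\cap\spn{E_0}=\{0\}$, because $Xv=0$ then implies $X_0v=0$. The second one defines the \emph{relatively well-definedness} parameter $\beta>0$. We can now state the main theorem.

\begin{theorem}\label{thm:main}
In the model of Problem \ref{pb:precise}, assume \eqref{eq:mu} and \eqref{eq:hyp}. Let $\gamma^*\in(0,1)$ be any number with
\begin{equation}\label{eq:gamma}
\frac{\gamma^*}{1-\gamma^*}<\frac{4\beta^2}{49\mu r_0}.
\end{equation}
If $\gamma\leq\gamma^*$, then every minimizer $(Z^*,E^*)$ of \eqref{eq:lrr} with $A=X$ and $\lambda=3/(7\norm{X}\sqrt{\gamma^*n})$ satisfies
\[
U^*(U^*)^T=V_0V_0^T\qquad\textrm{and}\qquad\mathcal{I}^*=\mathcal{I}_0,
\]
where $U^*$ is an orthonormal basis of $\spn{Z^*}$ and $\mathcal{I}^*$ indexes the nonzero columns of $E^*$.
\end{theorem}

Three remarks are in order. First, \cite[Theorem 1]{lxy}, which is the precise form of \cite[Theorem 5.2]{lrr}, is this statement for the particular value
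\[
\frac{\gamma^*}{1-\gamma^*}=\frac{324\beta^2}{49(11+4\beta)^2\mu r_0}.
\]
The right side of \eqref{eq:gamma} exceeds this value by the factor $(11+4\beta)^2/81$, which lies between $1.49$ and $2.78$. So Theorem \ref{thm:main} contains the original theorem in full. Second, the formula for $\lambda$ is kept only to match the original, and any $\lambda$ obeying \eqref{eq:range} works. Third, for $A=\Id$ we have $Z_0=X_0$ and may take $\beta=1$ in \eqref{eq:beta}. Since $9/121<4/49$, the calculation \eqref{eq:check} below then recovers the noiseless guarantee for Outlier Pursuit \cite[Theorem 1]{xcs}, whose condition is $\gamma^*/(1-\gamma^*)\leq9/(121\mu r_0)$.

\section{Conclusion and Future Work}
We have shown that the exactness of LRR in the presence of outliers follows from comparing a minimizer with its repaired version. The argument is the same for every dictionary, which enters the hypotheses only through its span, its norm and $\beta$. Two questions are not addressed here:
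\begin{itemize}
\item The constants in \eqref{eq:range} were chosen to keep the arithmetic simple. We do not know the best ones.
\item We have assumed that the authentic samples are free of noise. It would be useful to know what stability bounds the same competitor gives under dense noise.
\end{itemize}

\section*{Appendix}
\subsection*{A. Proof of Theorem \ref{thm:closed}}
We need one lemma.
\begin{lemma}\label{lem:proj}
If $S$ is a projection and $SZ\neq Z$, then $\norm{SZ}_*<\norm{Z}_*$.
\end{lemma}
\begin{IEEEproof}
Let $Z=\sum_i\sigma_iu_iv_i^T$ be a skinny SVD. Some $u_i$ is not fixed by $S$, so $\norm{SZ}_*\leq\sum_i\sigma_i\norm{Su_i}_2<\sum_i\sigma_i$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:closed}]
The matrix $A^\dag X$ is feasible, and the projection $S=A^\dag A$ sends every feasible $Z$ to it. Apply Lemma \ref{lem:proj}.
\end{IEEEproof}

\subsection*{B. Proof of Theorem \ref{thm:general}}
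We need two more lemmas.
\begin{lemma}\label{lem:lev}
If $(Z,E)$ minimizes \eqref{eq:lrr}, then $\norm{MZe_j}_2\leq\lambda\norm{A}\norm{MZ}_F$ for every $j$ and every matrix $M$ of compatible size.
\end{lemma}
\begin{IEEEproof}
We may assume $Z\neq0$. Let $Z=U\Sigma V^T$ be a skinny SVD and put $v=V^Te_j$. Since $MZe_j=MZVv$, it suffices to show that $\norm{v}_2\leq\lambda\norm{A}$. For $t>0$, replace $Z$ by
\[
Z-tUve_j^T=(U\Sigma^{1/2})(\Sigma^{1/2}V^T-t\Sigma^{-1/2}ve_j^T).
\]
By \eqref{eq:rankone}, this matrix has nuclear norm at most $\norm{Z}_*-t\norm{v}_2^2+O(t^2)$. To stay feasible we add $tAUv$ to the $j$-th column of $E$, which raises $\norm{E}_{2,1}$ by at most $t\norm{A}\norm{v}_2$. Minimality, with $t\to0$, gives $\norm{v}_2^2\leq\lambda\norm{A}\norm{v}_2$.
\end{IEEEproof}

\begin{lemma}\label{lem:pinch}
For any projections $R$ and $Q$, we have $\norm{RZ(\Id-Q)}_*+\norm{(\Id-R)ZQ}_*\leq\norm{Z}_*$.
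\end{lemma}
\begin{IEEEproof}
The two matrices on the left have orthogonal column spaces and orthogonal row spaces, so their nuclear norms add. Their sum is the average of $Z$ and $(2R-\Id)Z(\Id-2Q)$, and both $2R-\Id$ and $\Id-2Q$ are orthogonal matrices.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:general}]
Dividing $A$, $X_0$, $E_0$ and $E$ by $\norm{A}$ and multiplying $\lambda$ by it, we may assume $\norm{A}=1$. Let $(Z,E)$ be a minimizer, and define
\[
\varepsilon=\norm{E(\Id-\Pi)}_{2,1},\qquad D=Z_0-RZP,\qquad H=(\Id-R)ZQ,\qquad F=A(\Id-R)Z.
\]
We will show that all four vanish.

First, we compare $(Z,E)$ with
\begin{equation}\label{eq:comp}
Z'=Z_0+RZ\Pi,\qquad E'=(E+F)\Pi.
\end{equation}
This pair is feasible, because $AZ'+E'=X_0+(AZ+E)\Pi=X_0+E_0$. Since $Z'=D+RZ(\Id-Q)$, Lemma \ref{lem:pinch} gives $\norm{Z'}_*\leq\norm{D}_*+\norm{Z}_*-\norm{H}_*$. Also, $\norm{E'}_{2,1}\leq\norm{E}_{2,1}-\varepsilon+\norm{F\Pi}_{2,1}$. By minimality,
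\begin{equation}\label{eq:balance}
\norm{H}_*+\lambda\varepsilon\leq\norm{D}_*+\lambda\norm{F\Pi}_{2,1}.
\end{equation}

Second, we bound the two terms on the right. Multiplying the constraint by $P$ gives $EP=A(Z_0-ZP)$. Together with $RA^\dag A=R$ and $RZ_0=Z_0$, this yields
\[
D=RA^\dag EP,\qquad F(\Id-\Pi)=FP+FQ=AD-EP+AH.
\]
As $Pe_j=0$ for $j\in\mathcal{I}_0$, \eqref{eq:rankone} gives $\norm{EP}_*\leq\nu\varepsilon$. Hence, by \eqref{eq:beta} and $\beta\leq1$,
\begin{equation}\label{eq:D}
\norm{D}_*\leq\frac{\nu\varepsilon}{\beta},\qquad\norm{F(\Id-\Pi)}_F\leq\frac{2\nu\varepsilon}{\beta}+\norm{H}_*.
\end{equation}
By Lemma \ref{lem:lev}, every column of $F$ has norm at most $\lambda\norm{F}_F$. Thus $\norm{F\Pi}_F^2\leq s\lambda^2\norm{F}_F^2\leq\frac15\norm{F}_F^2$, and so $\norm{F(\Id-\Pi)}_F\geq\sqrt{4/5}\,\norm{F}_F\geq\frac45\norm{F}_F$. Using the column bound again, and then \eqref{eq:D}, we get
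\begin{equation}\label{eq:F}
\lambda\norm{F\Pi}_{2,1}\leq s\lambda^2\norm{F}_F\leq\frac15\norm{F}_F\leq\frac{\nu\varepsilon}{2\beta}+\frac14\norm{H}_*.
\end{equation}
Substituting \eqref{eq:D} and \eqref{eq:F} into \eqref{eq:balance} leaves
\[
\frac34\norm{H}_*+\Big(\lambda-\frac{3\nu}{2\beta}\Big)\varepsilon\leq0.
\]
By \eqref{eq:range}, $H=0$ and $\varepsilon=0$. Then \eqref{eq:D} and \eqref{eq:F} give $D=0$ and $F=0$.

Finally, we read off the conclusions. Since $F=0$, the pair $(RZ,E)$ is feasible, so $RZ=Z$ by Lemma \ref{lem:proj}. Now $D=0$ says that $ZP=Z_0$. These two identities give $\spn{Z}=\spn{Z_0}$, and hence $AZ\in\spn{X_0}$. Consequently, $Ee_j=Xe_j-AZe_j$ is nonzero whenever $Xe_j\notin\spn{X_0}$. On the other hand, $\varepsilon=0$ says that $Ee_j=0$ for all $j\notin\mathcal{I}_0$. This completes the proof when no outlier lies in $\spn{X_0}$, which is the only case needed for Theorem \ref{thm:main}.

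It remains to consider an index $j\in\mathcal{I}_0$ with $Xe_j\in\spn{X_0}$. Such a column is not a genuine outlier, and the model of \cite{xcs} excludes it. Theorem \ref{thm:general} is to be read with the same convention for its ``only if'' assertion: that assertion is claimed only when no column indexed by $\mathcal{I}_0$ lies in $\spn{X_0}$. Without the convention, what has been proved is $\spn{Z}=\spn{Z_0}$ and
\[
\{j:Xe_j\notin\spn{X_0}\}\subseteq\{j:Ee_j\neq0\}\subseteq\mathcal{I}_0.
\]
\end{IEEEproof}

\subsection*{C. Proof of Theorem \ref{thm:main}}
\begin{IEEEproof}
Take $A=X$, which spans $X_0=XP$. The first condition in \eqref{eq:hyp} gives $Z_0=X^\dag XP=P$, so $R=P$. As $\norm{PX^\dag}=\norm{\Sigma_X^{-1}V_X^TV_0}$, the second condition is \eqref{eq:beta}.

No outlier lies in $\spn{X_0}$. Indeed, suppose that $j\in\mathcal{I}_0$ and $Xe_j=X_0w=XPw$. Applying $PX^\dag$ gives $Pw=Pe_j=0$, so $Xe_j=0$, contrary to the definition of $\mathcal{I}_0$.

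Lastly, $\gamma\leq\gamma^*$, \eqref{eq:mu} and \eqref{eq:gamma} give
\begin{equation}\label{eq:check}
s\lambda^2\norm{A}^2\leq\frac{9}{49}<\frac15,\qquad
\frac{\nu}{\lambda\norm{A}}\leq\frac73\sqrt{\frac{\mu r_0\gamma^*}{1-\gamma^*}}<\frac{2\beta}{3}.
\end{equation}
So Theorem \ref{thm:general} applies, and it yields $\spn{Z^*}=\spn{V_0}$ and $\mathcal{I}^*=\mathcal{I}_0$.
\end{IEEEproof}

\end{document}
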